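# On the number of measurements for the $l_{1-2}$ model with highly correlated columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the recovery of a vector with $s\ge2$ fixed nonzero values from Gaussian measurements with Toeplitz covariance. Each row samples, at $p$ equispaced points of a fixed interval, a stationary process with spectral density of order $(1+|\xi|)^{-1-\gamma}$, $0<\gamma<2$. When the nonzero entries are at distances of order $p$, exact recovery by global $l_{1-2}$ minimization has a sharp threshold at $\frac{2}{1+\gamma}\frac{\log\log p}{\log\log\log p}$ measurements. When two of them are adjacent, the required number has order $p^{\gamma/(1+\gamma)}$. Basis pursuit needs at least order $\log p$ in both cases, and this order suffices for nonnegative vectors. Thus each model can be exponentially better than the other on the same ensemble. We also treat the $l_{1+2}$ model with fixed parameters and prove a stability estimate.

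**MR Subject Classification:** 90C26, 94A12, 60G15.

**Keywords:** grouping effect, Toeplitz covariance, sharp threshold, non-convex, compressed sensing.

## §1 Introduction

Compressed sensing seeks a sparse vector $\beta^*\in\mathbb R^p$ from data
$$y=X\beta^*+z,\tag{1.1}$$
where $X\in\mathbb R^{n\times p}$, $n<p$, and $z$ is noise. We take $z=0$ until Section 5. When the columns of $X$ come from a fine discretization, neighboring columns are almost equal. The $l_{1-2}$ model
$$\min_\beta\ J(\beta):=\|\beta\|_1-\|\beta\|_2\quad\text{subject to}\quad X\beta=y\tag{1.2}$$
was advocated for coherent matrices in [9, 18], where it performs better numerically than basis pursuit,
$$\min_\beta\ \|\beta\|_1\quad\text{subject to}\quad X\beta=y.\tag{1.3}$$
A third model, solved by the linearized Bregman iteration [2], is the $l_{1+2}$ model
$$\min_\beta\ \lambda_1\|\beta\|_1+\lambda_2\|\beta\|_2^2\quad\text{subject to}\quad X\beta=y.\tag{1.4}$$
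We say that a model *recovers* $\beta^*$ if $\beta^*$ is its unique global minimizer.

Guarantees for (1.2) based on restricted isometry [5, 18] or mutual coherence [16] exclude almost equal columns. Shen, Guo and Hu [11] therefore studied the grouping effect, which says that close columns receive close coefficients [19]. They proved it for (1.4), and for nonzero coefficients of equal sign in (1.2). For independent $\mathcal N(0,\Sigma)$ rows with unit variances, they also proved stable recovery of all $s$-sparse vectors by the $l_{1-2}$ model when
$$n\ge C\,s\log p/\lambda_{\min}(\Sigma).\tag{1.5}$$
This leads to a question. How does the way in which a model shares weight among close columns affect the number of measurements it needs?

We answer it for Toeplitz covariances. Fix $0<\gamma<2$ and an even probability density $f$. Throughout, $X$ has independent $\mathcal N(0,\Sigma)$ rows, where
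$$\Sigma_{jk}=\int_{\mathbb R}e^{\mathrm i(j-k)\xi/p}f(\xi)\,d\xi,\qquad c\le(1+|\xi|)^{1+\gamma}f(\xi)\le C.\tag{1.6}$$
The Cauchy density gives $\gamma=1$ and $\Sigma_{jk}=\rho^{|j-k|}$ with $\rho=e^{-1/p}$. Under (1.6), $\lambda_{\min}(\Sigma)$ has order $p^{-\gamma}$. Hence (1.5) asks for order $p^\gamma\log p$ measurements, which exceeds $p$ if $\gamma\ge1$.

Fix $s\ge2$ and a vector $a\in\mathbb R^s$ with nonzero entries. For a deterministic support $S=\{j_1<\dots<j_s\}$, put
$$\beta^*=\sum_{i=1}^sa_ie_{j_i},\qquad d=\min_i(j_{i+1}-j_i).$$
For positive $a$ and $p\to\infty$, we obtain the following necessary and sufficient numbers of measurements.

| Model | $d\asymp p$ | $d=1$ |
|---|---|---|
| $l_{1-2}$ | $\left(\frac2{1+\gamma}+o(1)\right)\frac{\log\log p}{\log\log\log p}$ | $\asymp p^{\gamma/(1+\gamma)}$ |
| $l_1$ | $\asymp\log p$ | $\asymp\log p$ |
| $l_{1+2}$, fixed $\lambda_1,\lambda_2>0$ | $\asymp p^{\gamma/(1+\gamma)}$ | $\asymp p^{\gamma/(1+\gamma)}$ |

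Positivity is needed only for the upper bounds in the second row. The first row is the main result. Basis pursuit can spread a coefficient over about $\log p$ dyadic distances at no cost. The $l_{1-2}$ model can essentially only move the coefficient in one piece, so it must choose one of these distances. The same preference makes it merge adjacent coefficients of the true vector. The results concern global minimizers, and we make no claim about algorithms for (1.2).

The closest earlier rates are for convex models. If the rows of $X$ are Gaussian random walks, (1.3) becomes a one-dimensional total variation problem with independent Gaussian measurements. For that problem, Cai and Xu [3] found the uniform rate $\sqrt{sp}$ up to a logarithm. Genzel, März and Seidel [6] showed that $O(s\log^2p)$ measurements suffice for well separated jumps, and bounds with one logarithm appear for denoising in [8]. Our lower bound for (1.3) adapts the absorption theorem of Tikhomirov and Youssef [12] to (1.6). A different obstruction for the elastic net, concerning uniform robust recovery, is given in [1]. We know of no earlier sublogarithmic threshold for (1.2) on such matrices.

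Section 2 describes the vectors whose $l_{1-2}$ cost does not exceed that of $\beta^*$. Section 3 proves the thresholds for (1.2). The two convex models are treated in Section 4, and noise in Section 5.

## §2 The absence of grouping

Positive constants $c,C,C_0,\dots$ depend only on $f$ and $a$, and also on $\lambda_1,\lambda_2$ in Theorem 10. They never depend on $n$, $p$ or $S$. We assume that $p$ exceeds such a constant, and write
$$\alpha=\frac{1+\gamma}2,\qquad R=\Big(\frac pd\Big)^{\gamma/2},\qquad D=R^{1/\alpha}=\Big(\frac pd\Big)^{\gamma/(1+\gamma)},\qquad L=\log\log p.$$
Let $\|h\|_\Sigma=(h^{\mathsf T}\Sigma h)^{1/2}$. Since $\Sigma_{kk}=1$, we have $\|h\|_\Sigma\le\|h\|_1$. For real $l$ and $0<w\le p$, let $\psi_{l,w}\in\mathbb R^p$ have entries $(1-|k-l|/w)_+$. Brackets denote the Euclidean inner product.

**Lemma 1.** *For all indices $j,k$ and all $h\in\mathbb R^p$,*
$$\|e_j-e_k\|_\Sigma\le C(|j-k|/p)^{\gamma/2},\tag{2.1}$$
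$$|\langle\psi_{l,w},h\rangle|\le C(p/w)^{\gamma/2}\|h\|_\Sigma.\tag{2.2}$$
*Let $m$ range over a set of integers with $1\le2^m\le p$. If $|k_m-j|\le2^m$ and $t_m,l_m\in\mathbb R$, then*
$$\Big\|\sum_mt_m(p/2^m)^{\gamma/2}(e_{k_m}-e_j)\Big\|_\Sigma\le C\|t\|_2,\tag{2.3}$$
$$\sum_m(2^m/p)^\gamma\langle\psi_{l_m,2^m},h\rangle^2\le C\|h\|_\Sigma^2.\tag{2.4}$$
*If $h$ is supported on an arithmetic progression with step $w\le p$, then*
$$\|h\|_2\le C(p/w)^{\gamma/2}\|h\|_\Sigma.\tag{2.5}$$

*Proof.* With $\hat h(\xi)=\sum_kh_ke^{\mathrm ik\xi/p}$, we have $\|h\|_\Sigma^2=\int|\hat h|^2f$. Put $\delta=w/p\le1$, $\kappa=\min(\gamma/2,1-\gamma/2)$, and
$$\Phi(x)=\min(x,1/x)^\kappa,\qquad F_\delta(\xi)=(1+|\xi|)^{-1/2}\,\Phi\big(\delta(1+|\xi|)\big).$$
Both $\int_0^\infty\Phi(x)\,dx/x$ and $\sup_x\sum_{m\in\mathbb Z}\Phi(2^mx)$ are finite. The Cauchy–Schwarz inequality $(\sum|t_m|\Phi_m)^2\le(\sum\Phi_m)(\sum t_m^2\Phi_m)$ therefore gives
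$$\|F_\delta\|_{L^2}\le C,\qquad\Big\|\sum_m|t_m|F_{2^m/p}\Big\|_{L^2}\le C\|t\|_2.\tag{2.6}$$

Write $x=\delta(1+|\xi|)$. If $|j-k|\le w$, then
$$\delta^{-\gamma/2}\big|e^{\mathrm ij\xi/p}-e^{\mathrm ik\xi/p}\big|f^{1/2}\le C(1+|\xi|)^{-1/2}\min(1,x)\,x^{-\gamma/2}\le CF_\delta.$$
Together with (2.6), this proves (2.1) and (2.3).

Next, $\langle\psi_{l,w},h\rangle=\int\hat h(\xi)e^{-\mathrm il\xi/p}T_\delta(\xi)\,d\xi$, where $T_\delta(\xi)=\frac\delta{2\pi}\big(\frac{\sin(\delta\xi/2)}{\delta\xi/2}\big)^2$. We have
$$\delta^{\gamma/2}T_\delta f^{-1/2}\le C(1+|\xi|)^{-1/2}x^{1+\gamma/2}(1+x)^{-2}\le CF_\delta.$$
Now Cauchy–Schwarz and (2.6) give (2.2) and, by duality in $t$, (2.4).

Finally, if $h$ is supported on a progression with step $w$, then $\int_{|\xi|\le\pi/\delta}|\hat h|^2=(2\pi/\delta)\|h\|_2^2$. On this interval $f\ge c\delta^{1+\gamma}$, which proves (2.5). □

In particular, $\Sigma$ is positive definite. The function $J$ depends only on the absolute values of the entries, and on the nonnegative orthant its partial derivatives lie in $[0,1]$. Hence it is nondecreasing in each absolute value, and
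$$|J(\beta+v)-J(\beta)|\le\|v\|_1.\tag{2.7}$$
Also $J(\beta^*)=J(a)>0$, because $s\ge2$. The next theorem says that, up to a remainder controlled in $l_1$, a competitor of $\beta^*$ can move the coefficients but cannot split them.

**Theorem 2.** *Suppose that $J(\beta)\le J(\beta^*)$, and let $r=\|\beta-\beta^*\|_\Sigma$. Then there are distinct indices $k_1,\dots,k_s$ such that*
$$|k_i-j_i|\le C_0\,p\,r^{2/\gamma},\qquad\Big\|\beta-\sum_ia_ie_{k_i}\Big\|_1\le C_0Rr.\tag{2.8}$$
*If $r\ge1$, one can take $k_i=j_i$ for all $i$.*

*Proof.* Put $h=\beta-\beta^*$ and $\tau=Rr$. Let $\tau_0\in(0,1)$ be a sufficiently small constant.

**Case 1.** $\tau<\tau_0$. Partition $\{1,\dots,p\}$ into sets $I_1,\dots,I_s$ such that $I_i$ contains every $k$ with $|k-j_i|<d/2$. Let $k_i$ maximize $|\beta_k|$ on $I_i$, and put
$$\mu_i=\sum_{k\in I_i}|\beta_k|,\qquad\nu_i=|\beta_{k_i}|,\qquad E=\sum_i\mu_i(\mu_i-\nu_i).$$
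By (2.2),
$$|\langle\psi_{j_i,d/2},\beta\rangle-a_i|\le C\tau,\tag{2.9}$$
so $\mu_i\ge|a_i|-C\tau\ge|a_i|/2$. Since $\|\beta\|_2^2\le\sum_i\mu_i\nu_i=\|\mu\|_2^2-E$, we have
$$J(a)\ge J(\beta)\ge J(\mu)+\frac E{2\|\mu\|_2}.$$
Let $\mu_i'=\max(\mu_i,|a_i|)$. Then $\|\mu'-\mu\|_1\le C\tau$, and (2.7) gives
$$\big(J(\mu')-J(a)\big)+\frac E{2\|\mu\|_2}\le C\tau.\tag{2.10}$$

Both terms on the left are nonnegative. Because $s\ge2$, the function $x\mapsto J(|a|+xe_i)$ has derivative at least $c$ on $[0,1]$. By monotonicity, the first term is at least $c\min(\mu_i'-|a_i|,1)$. For small $\tau_0$ this yields $\big|\mu_i-|a_i|\big|\le C\tau$. The second term then yields $\mu_i-\nu_i\le C\tau$.

It now follows from (2.9) that
$$|(\psi_{j_i,d/2})_{k_i}\beta_{k_i}-a_i|\le C\tau<|a_i|.$$
Thus $|k_i-j_i|<d/2$, and $\beta_{k_i}$ has the sign of $a_i$. Consequently $v=\beta-\sum_ia_ie_{k_i}$ satisfies $\|v\|_1\le C\tau$.

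Suppose that $w=|k_i-j_i|>0$. The vector $\psi_{j_i,w}$ equals $1$ at $j_i$, and vanishes at $k_i$ and outside $I_i$. Hence
$$|a_i|/2\le|a_i|-\|v\|_1\le|\langle\psi_{j_i,w},h\rangle|\le C(p/w)^{\gamma/2}r,$$
which gives the first bound in (2.8).

**Case 2.** $\tau\ge\tau_0$. This includes $r\ge1$. From $\|\beta\|_2\le(\|\beta\|_1+\|\beta\|_\infty)/2$ we get $\|\beta\|_1-\|\beta\|_\infty\le2J(\beta)\le2\|a\|_1$. Separating the largest entry gives
$$\|\beta\|_\infty\le\|\beta\|_\Sigma+2\|a\|_1\le r+3\|a\|_1.$$
Therefore $\|h\|_1\le r+6\|a\|_1\le C\tau$, and we take $k_i=j_i$. □

## §3 Exact recovery

For a bounded set $T\subset\mathbb R^p$, let $N(T,t)$ be the least number of closed $\|\cdot\|_\Sigma$-balls of radius $t$ covering $T$. Put
$$\operatorname{rad}T=\sup_{h\in T}\|h\|_\Sigma,\qquad W(T)=\mathbb E\sup_{h\in T}\langle g,h\rangle,\quad g\sim\mathcal N(0,\Sigma).$$
We use the following known results.

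**Proposition 3.**

(a) [4], [13, Theorem 2.6.9]. *If $\operatorname{rad}T\le1$ and $N(T,t)\le At^{-V}$ for $0<t\le1$, then $\log N(\operatorname{conv}T,t)\le C(A,V)\,t^{-2V/(V+2)}$ for all $t>0$.*

(b) (Dudley; see [14].) *$W(T)\le C\int_0^{\operatorname{rad}T}\sqrt{\log N(T,t)}\,dt$.*

(c) (Chevet's inequality and Gaussian concentration; see [14].) *With probability at least $1-e^{-n/2}$, $\sup_{h\in T}\|Xh\|_2\le C(W(T)+\sqrt n\operatorname{rad}T)$.*

(d) (Gordon [7].) *If $\|h\|_\Sigma=1$ on $T$ and $n\ge C(1+W(T)^2)$, then $\inf_{h\in T}\|Xh\|_2\ge\sqrt n/2$ with probability at least $1-e^{-cn}$.*

(e) (See [15].) *For an $n\times m$ standard Gaussian matrix $G$ with $n\le m$, each of the bounds $\sigma_{\min}(G)\ge\sqrt m-\sqrt n-t$ and $\sigma_{\max}(G)\le\sqrt m+\sqrt n+t$ holds with probability at least $1-e^{-t^2/2}$.*

We also use two elementary facts. A ball of radius $t\sqrt n$ in $\mathbb R^n$ has volume between $(ct)^n$ and $(Ct)^n$. For fixed $h$,
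$$\mathbb P\big(\|Xh\|_2>2\sqrt n\,\|h\|_\Sigma\big)\le e^{-n/2}.\tag{3.1}$$

Let $B_1$ be the unit ball of $l_1$, and define
$$\mathcal D=\{h/\|h\|_\Sigma:\ h\ne0,\ J(\beta^*+h)\le J(\beta^*)\}.$$
The model (1.2) recovers $\beta^*$ exactly when $\ker X$ does not meet $\mathcal D$.

**Lemma 4.** *For all $t>0$,*
$$\log N(B_1,t)\le Ct^{-1/\alpha}.\tag{3.2}$$
*Moreover, $\mathcal D\subset\mathcal A+\mathcal B$ for two bounded sets which satisfy, for $0<t\le1$,*
$$\log N(\mathcal A,t)\le L+C\log(2/t),\qquad\log N(\mathcal B,t)\le CDt^{-1/\alpha}.\tag{3.3}$$

*Proof.* By (2.1), the set $\{\pm e_k\}$ satisfies the hypothesis of Proposition 3(a) with $V=2/\gamma$. This gives (3.2), and also the second bound in (3.3) for $\mathcal B=C_0RB_1$.

Let $\mathcal A$ consist of the vectors
$$r^{-1}\sum_ia_i(e_{k_i}-e_{j_i}),\qquad0<r\le1,\quad|k_i-j_i|\le C_0pr^{2/\gamma}.$$
It contains $0$, and $\operatorname{rad}\mathcal A\le C$ by (2.1). Theorem 2 gives $\mathcal D\subset\mathcal A+\mathcal B$.

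A nonzero element of $\mathcal A$ has $r\ge(C_0p)^{-\gamma/2}$. Thus $r$ lies in one of at most $C\log p$ dyadic intervals $(r_0/2,r_0]$. Fix one of them. Divide the range of $r_0/r$ into at most $C/t$ pieces of length at most $ct$. Divide the range of each $k_i$ into at most $Ct^{-2/\gamma}$ pieces of diameter at most $p(ctr_0)^{2/\gamma}$. By (2.1), two vectors with parameters in the same pieces are within distance $t$. Hence $N(\mathcal A,t)\le Ct^{-1-2s/\gamma}\log p$. □

The lower bounds need two more lemmas. The first is a quotient property in the sense of [17].

**Lemma 5.** *If $9n\le p$, then with probability at least $1-e^{-n/2}$ every $x\in\mathbb R^n$ can be written as $x=Xv$ with $\|v\|_1\le Cn^{\gamma/2}\|x\|_2$.*

*Proof.* Let $I$ be a progression of $9n$ indices with step $\lfloor p/(9n)\rfloor$. The corresponding submatrices satisfy $X_I=G\Sigma_I^{1/2}$, with $G$ standard Gaussian. By (2.5), $\lambda_{\min}(\Sigma_I)\ge cn^{-\gamma}$. By Proposition 3(e), $\sigma_{\min}(G)\ge\sqrt n$ with the stated probability. The solution of $X_Iv=x$ with least Euclidean norm then satisfies $\|v\|_1\le3\sqrt n\|v\|_2\le Cn^{\gamma/2}\|x\|_2$. □

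The complement of $S$ contains a run of at least $(p-s)/(s+1)$ consecutive indices next to a support point $j_*$. Let $a_*=\beta^*_{j_*}$. For a suitable sign and some $M\ge c\log p$, the indices $k_m=j_*\pm2^m$, $0\le m<M$, lie in this run and satisfy $\operatorname{dist}(k_m,S)=2^m$. Put
$$u_m=(p/2^m)^{\gamma/2}(e_{k_m}-e_{j_*}).$$
The vector $\psi_{k_m,2^{m-1}}$ vanishes on $S$ and at every $k_l$ with $l\ne m$. Therefore (2.1) and (2.2) give
$$c\le\operatorname{dist}_\Sigma\big(u_m,\operatorname{span}\{\beta^*,u_0,\dots,u_{m-1}\}\big)\le\|u_m\|_\Sigma\le C.\tag{3.4}$$
This is a form of local nondeterminism for Gaussian processes [10].

**Lemma 6.** *Let $y=X\beta^*$, $b\in\{0,1\}$ and $0<\eta\le1$. With probability at least*
$$1-4e^{-n/2}-\exp\big(-(c\eta)^n\log p\big),$$
*there is an $m<M$ such that $\|a_*Xu_m-by\|_2\le\eta\sqrt n$.*

*Proof.* Let $H_m$ be the event that the inequality holds for $m$. Let $\mathcal F_m$ be generated by $y,Xu_0,\dots,Xu_{m-1}$, and let $\bar u_m$ be the $\Sigma$-orthogonal projection of $u_m$ onto the span in (3.4). Given $\mathcal F_m$, the vector $Xu_m$ has law $\mathcal N(X\bar u_m,\sigma_m^2I_n)$ with $c\le\sigma_m\le C$.

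Call $m$ good if $\|y\|_2+\|X\bar u_m\|_2\le C_1\sqrt n$. This event belongs to $\mathcal F_m$. For large $C_1$, (3.1) shows that it fails with probability at most $2e^{-n/2}$. By Markov's inequality, at least $M/2$ indices are good with probability at least $1-4e^{-n/2}$.

If $m$ is good, the conditional density of $Xu_m$ is at least $e^{-Cn}$ on the ball defining $H_m$. Thus $\mathbb P(H_m\mid\mathcal F_m)\ge q:=(c\eta)^n$. Successive conditioning gives
$$\mathbb E\prod_{m<M}\Big(\mathbf 1_{H_m^c}\,e^{q\mathbf 1\{m\text{ good}\}}\Big)\le1.$$
So the probability that at least $M/2$ indices are good and no $H_m$ occurs is at most $e^{-qM/2}$. Since $M\ge c\log p$, the claim follows after decreasing $c$. □

We can now prove the main result. Let $P_n$ be the probability that (1.2) recovers $\beta^*$. Adding a row shrinks the feasible set, so $P_n$ is nondecreasing in $n$.

**Theorem 7.** *Assume (1.6), and fix $s\ge2$ nonzero values $a_1,\dots,a_s$. For every support $S$,*
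$$P_n\ge1-2e^{-n/2}-(CD/n)^{\alpha n}\log p,\tag{3.5}$$
$$P_n\le5e^{-n/2}+\exp\big(-(c/n)^{\alpha n}\log p\big)\qquad\text{if }9n\le p,\tag{3.6}$$
$$P_n\le Ce^{-cD}\qquad\text{if }n\le cD.\tag{3.7}$$

*Proof.* **The bound (3.5).** We may assume that $n\ge C_2D$ for a large constant $C_2$ and that $L\le\alpha n\log n$, since otherwise the bound is trivial. Put
$$\delta=(D/n)^\alpha\le1/4,\qquad\delta'=\delta/n\ge n^{-3}.$$
Take a smallest $\delta'$-net $\mathcal A_0$ for $\mathcal A$ and a smallest $\delta$-net $\mathcal B_0$ for $\mathcal B$. By (3.3),
$$|\mathcal A_0|\,|\mathcal B_0|\le e^{Cn}\log p.\tag{3.8}$$

Let $\mathcal A'$ and $\mathcal B'$ consist of the differences between points of $\mathcal A$ and $\mathcal B$ and their nearest net points. Their radii are at most $\delta'$ and $\delta$. For $t\le\delta$ we have $N(\mathcal B',t)\le|\mathcal B_0|N(\mathcal B,t)\le N(\mathcal B,t)^2$, and likewise for $\mathcal A'$ when $t\le\delta'$. Since $2\alpha>1$, Proposition 3(b) gives
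$$W(\mathcal B')\le C\sqrt D\,\delta^{1-1/(2\alpha)}=C\delta\sqrt n,\qquad W(\mathcal A')\le C\delta'\sqrt{L+\log(2/\delta')}\le C\delta.$$
By Proposition 3(c), with probability at least $1-2e^{-n/2}$ we have $\|Xh\|_2\le C\delta\sqrt n$ on $\mathcal A'\cup\mathcal B'$.

Suppose that this event holds and that $\ker X$ meets $\mathcal D$. Then some $h_0\in\mathcal A_0+\mathcal B_0$ satisfies
$$\|h_0\|_\Sigma\ge1/2,\qquad\|Xh_0\|_2\le C\delta\sqrt n.$$
For a fixed $h_0$ with $\|h_0\|_\Sigma\ge1/2$, the density of $Xh_0$ is at most $1$. The second inequality therefore has probability at most $(C\delta)^n$. A union bound using (3.8) proves (3.5).

**The bound (3.6).** Apply Lemma 6 with $b=1$ and $\eta=c_1n^{-\alpha}$, together with Lemma 5. Outside an event whose probability is bounded by the right side of (3.6), there are $m$ and $v$ with
$$Xv=y-a_*Xu_m,\qquad\|v\|_1\le Cn^{\gamma/2}\eta\sqrt n=Cc_1<J(a),$$
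provided $c_1$ is small. Let $t=(2^m/p)^{\gamma/2}$. The vector $\beta'=\beta^*+ta_*u_m$ is obtained by moving one entry of $\beta^*$ to an empty position, so $J(\beta')=J(a)$. The vector $\beta=(\beta'+tv)/(1+t)$ satisfies $X\beta=y$. By homogeneity and (2.7),
$$J(\beta)\le\frac{J(a)+t\|v\|_1}{1+t}<J(a).$$
Hence $\beta^*$ is not a minimizer.

**The bound (3.7).** Choose $i,l$ with $|j_i-j_l|=d$ and $|a_i|\le|a_l|$. Merge the two entries by setting $\beta'=\beta^*+a_i(e_{j_l}-e_{j_i})$.

If their signs agree, the $l_1$ norm is unchanged and the $l_2$ norm increases strictly. If their signs differ, $|\beta'|$ is bounded entrywise by $|\beta^*-a_ie_{j_i}|$, and deleting an entry strictly decreases $J$ because $s\ge2$. In both cases $J(\beta')\le J(a)-c_2$, with $c_2>0$ depending only on $a$.

Let $n=\lfloor c_3D\rfloor$ with $c_3\le1/9$, so that $9n\le p$. We may assume $n\ge1$. By (2.1), (3.1) and Lemma 5, with probability at least $1-2e^{-n/2}$ there is a $v$ with
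$$X(\beta'+v)=y,\qquad\|v\|_1\le Cn^{\gamma/2}\sqrt n/R=C(n/D)^\alpha.\tag{3.9}$$
For small $c_3$ this is less than $c_2$, so $J(\beta'+v)<J(a)$. Monotonicity covers smaller $n$. □

**Corollary 8.** *Under the assumptions of Theorem 7, let $p\to\infty$.*

(a) *Suppose that $\log(p/d)=o(\log\log\log p)$, as holds when $d\asymp p$. Put*
$$n_*=\frac2{1+\gamma}\cdot\frac{\log\log p}{\log\log\log p}.$$
*For each fixed $\zeta\in(0,1)$, $P_n\to1$ if $n\ge(1+\zeta)n_*$, and $P_n\to0$ if $n\le(1-\zeta)n_*$.*

(b) *Suppose that $D=(p/d)^{\gamma/(1+\gamma)}\ge\log\log p$. Then $P_n\to1$ if $n\ge CD$, and $P_n\to0$ if $n\le cD$.*

*Proof.* In (a), let $n$ be $\lceil(1+\zeta)n_*\rceil$ or $\lfloor(1-\zeta)n_*\rfloor$. Then $n\to\infty$, $n(1+\log D)=o(L)$, and $\alpha n\log n=(1\pm\zeta+o(1))L$. Since $\log p=e^L$, the conclusions follow from (3.5), (3.6) and monotonicity. In (b), a sufficiently large ratio $n/D$ makes the last term of (3.5) at most $e^{L-2n}\le e^{-n}$. The converse is (3.7). □

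For the remaining values of $d$, the same bounds place the required number between $c(D+L/\log L)$ and $C(D+L)$. We do not determine its exact order throughout that range.

## §4 Basis pursuit and linearized Bregman iteration

For the two convex models, the following bounds do not depend on $d$. Part (a) below uses geometrically spaced increments, as in [12].

**Theorem 9.** *Under the assumptions of Theorem 7, the following hold for every support $S$.*

(a) *If $n\le c\log p$, then (1.3) recovers $\beta^*$ with probability at most $Cp^{-c}$.*

(b) *If all $a_i$ are positive and $n\ge C\log p$, then (1.3) recovers $\beta^*$ with probability at least $1-e^{-cn}$.*

*Proof.* (a) The matrix with columns $Xu_0,\dots,Xu_{M-1}$ equals $G\Gamma^{1/2}$, where $G$ is an $n\times M$ standard Gaussian matrix and $\Gamma$ is the $\Sigma$-Gram matrix of the $u_m$. By (2.3), $\|\Gamma\|\le C$. For a unit vector $\omega\in\mathbb R^n$, put
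$$H(\omega)=\sum_{m<M}\langle\omega,Xu_m\rangle_+.$$
By (3.4), $\mathbb EH(\omega)\ge2c_4M$ for a constant $c_4$. Also $H(\omega)$ is a $C\sqrt M$-Lipschitz function of the standard Gaussian vector $G^{\mathsf T}\omega$. Gaussian concentration gives $\mathbb P(H(\omega)\le c_4M)\le e^{-cM}$.

We may assume $n\le M$. With probability at least $1-e^{-M/2}$ we have $\|G\|\le3\sqrt M$, and then $H$ is $CM$-Lipschitz in $\omega$. A net of the sphere with small constant mesh has at most $C^n$ points. Hence $\min_\omega H(\omega)>0$, except with probability at most $e^{-M/2}+C^ne^{-cM}\le Cp^{-c}$.

In that case the vectors $Xu_m$ lie in no closed half-space through the origin, so they generate $\mathbb R^n$ as a cone. Thus $y=Xh$ for some $h=a_*\sum_mt_mu_m$ with $t_m\ge0$. For small $t>0$ we have $\|\beta^*+th\|_1=\|\beta^*\|_1$. The feasible vector $(\beta^*+th)/(1+t)$ has a smaller $l_1$ norm than $\beta^*$.

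(b) By Proposition 3(d), it is enough to prove $W(\mathcal C)\le C\sqrt{\log p}$ for
$$\mathcal C=\Big\{h:\ \|h\|_\Sigma=1,\ \sum_{k\in S}h_k+\sum_{k\notin S}|h_k|\le0\Big\}.$$
Let $h\in\mathcal C$, and let $v\ge0$ be its negative part outside $S$. The all-ones vector is $\psi_{0,p}+\psi_{p,p}$, so (2.2) gives $2\|v\|_1\le-\sum_kh_k\le C$. Then $q=h+v$ is nonnegative outside $S$, and $\|q\|_\Sigma\le C$.

Assign each $k\notin S$ to a nearest support point $j_i$. Group these indices into blocks $Q$ according to $i$, the sign of $k-j_i$, and the power of two $w_Q$ with $w_Q\le|k-j_i|<2w_Q$. There are at most $C\log p$ blocks. If $l_Q$ is the midpoint of $Q$, then $\psi_{l_Q,w_Q}$ vanishes on $S$ and is at least $1/2$ on $Q$. Hence $\|q_Q\|_1\le2\langle\psi_{l_Q,w_Q},q\rangle$. Applying (2.4) to each side of each support point gives
$$\sum_Q(w_Q/p)^\gamma\|q_Q\|_1^2\le C.\tag{4.1}$$

Let $\Pi$ be the $\Sigma$-orthogonal projection whose kernel is $\operatorname{span}\{e_j:j\in S\}$. For $g\sim\mathcal N(0,\Sigma)$, put
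$$Y_Q=(p/w_Q)^{\gamma/2}\max_{k\in Q}|\langle g,\Pi e_k\rangle|.$$
Since $\Pi e_k=\Pi(e_k-e_{j_i})$, (2.1) shows that the set $\{\pm(p/w_Q)^{\gamma/2}\Pi e_k:k\in Q\}$ has radius at most $C$ and covering numbers at most $C(1+t^{-2/\gamma})$. Proposition 3(b) and Gaussian concentration give $\mathbb EY_Q^2\le C$. By (4.1) and Cauchy–Schwarz,
$$\langle g,h\rangle\le\langle g,-v\rangle+\langle g,q-\Pi q\rangle+C\Big(\sum_QY_Q^2\Big)^{1/2}.$$
The first term has bounded expected supremum by (3.2) and Proposition 3(b). So does the second, because $q-\Pi q$ lies in a $\Sigma$-ball of radius $C$ in a fixed $s$-dimensional space. The third has expectation at most $C\sqrt{\log p}$. □

The $l_{1+2}$ model gains from splitting a coefficient between neighbors. This makes every support as expensive for it as an adjacent pair is for (1.2).

**Theorem 10.** *Under the assumptions of Theorem 7, fix $\lambda_1,\lambda_2>0$ and put $D_1=p^{\gamma/(1+\gamma)}$. For every support $S$, the probability that (1.4) recovers $\beta^*$ is at most $Ce^{-cD_1}$ if $n\le cD_1$, and at least $1-e^{-cn}$ if $n\ge CD_1$.*

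*Proof.* Recall that $k_0\notin S$ is adjacent to $j_*$. Passing from $\beta^*$ to $\beta'=\beta^*+\frac12a_*(e_{k_0}-e_{j_*})$ lowers the objective by $\lambda_2a_*^2/2$. Let $n=\lfloor cD_1\rfloor$. As in (3.9), with probability at least $1-2e^{-n/2}$ there is a $v$ such that $\beta'+v$ is feasible and $\|v\|_1\le C(n/D_1)^\alpha\le1$. Adding $v$ changes the objective by at most $C\|v\|_1$, which is less than $\lambda_2a_*^2/2$ for small $c$. Monotonicity in $n$ proves the first claim.

If the objective at $\beta^*+h$ does not exceed that at $\beta^*$, then
$$\lambda_1\|h_{S^c}\|_1\le(\lambda_1+2\lambda_2\|a\|_\infty)\|h_S\|_1.$$
By (2.5), $\|h\|_1\le C\|h\|_2\le Cp^{\gamma/2}\|h\|_\Sigma$. By (3.2), the set $T$ of the corresponding vectors $h/\|h\|_\Sigma$ satisfies $\log N(T,t)\le CD_1t^{-1/\alpha}$. Thus $W(T)^2\le CD_1$, and Proposition 3(d) applies. □

**Example 1.** Let $\Sigma_{jk}=e^{-|j-k|/p}$ and $p\to\infty$. The following statements hold with probability tending to one. With $\lceil\log\log p\rceil$ measurements, $e_1+e_p$ is recovered by (1.2), but by neither (1.3) nor (1.4). With $\lceil p^{1/3}\rceil$ measurements, $e_1+e_2$ is recovered by (1.3), but by neither (1.2) nor (1.4).

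## §5 Stable recovery

We return to (1.1) with $\|z\|_2\le\sqrt n\,\varepsilon$ and consider
$$\min_\beta\ J(\beta)\quad\text{subject to}\quad\|X\beta-y\|_2\le\sqrt n\,\varepsilon.\tag{5.1}$$
After division by $\sqrt n$, this is the program of [11, Theorem 7]. For a fixed sparse vector, condition (1.5) can be replaced by one that is doubly logarithmic in $p$ when $d\asymp p$.

**Theorem 11.** *Under the assumptions of Theorem 7, let*
$$n\ge C\big((p/d)^{\gamma/(1+\gamma)}+\log\log p\big).$$
*With probability at least $1-e^{-cn}$, the following holds for all $\varepsilon\ge0$ and $\|z\|_2\le\sqrt n\,\varepsilon$. Every feasible point $\hat\beta$ of (5.1) with $J(\hat\beta)\le J(\beta^*)$, and in particular every minimizer, satisfies*
$$\|\hat\beta-\beta^*\|_\Sigma\le4\varepsilon.\tag{5.2}$$
*Moreover, there are indices $k_1,\dots,k_s$ with*
$$|k_i-j_i|\le Cp\,\varepsilon^{2/\gamma},\qquad\Big\|\hat\beta-\sum_ia_ie_{k_i}\Big\|_1\le C(p/d)^{\gamma/2}\varepsilon.$$
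*If $\varepsilon\le cp^{-\gamma/2}$, then $k_i=j_i$ for all $i$.*

*Proof.* We have $\operatorname{rad}\mathcal D=1$ and $N(\mathcal D,2t)\le N(\mathcal A,t)N(\mathcal B,t)$. Lemma 4 and Proposition 3(b) give $W(\mathcal D)^2\le C(L+D)$. By Proposition 3(d), $\|Xu\|_2\ge\sqrt n/2$ for all $u\in\mathcal D$ with the stated probability. Since $\|X(\hat\beta-\beta^*)\|_2\le2\sqrt n\,\varepsilon$, this proves (5.2). Theorem 2 gives the indices $k_i$. For the last assertion, note that $|k_i-j_i|$ is then an integer smaller than $1$. □

The term $\log\log p$ cannot be lowered in this statement, even if the constant $4$ in (5.2) is enlarged. Indeed, fix $\eta\in(0,1)$, and let $n\to\infty$ with $n=o(\log\log p)$. By Lemma 6 with $b=0$ and (3.4), with probability tending to one some vector $\beta'=\beta^*+a_*(2^m/p)^{\gamma/2}u_m$ satisfies
$$J(\beta')=J(\beta^*),\qquad\|X(\beta'-\beta^*)\|_2\le C\eta\sqrt n\,\|\beta'-\beta^*\|_\Sigma.$$
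Take $z=0$ and $\varepsilon=\|X(\beta'-\beta^*)\|_2/\sqrt n$. Then $\beta'$ is feasible, and its error is at least $\varepsilon/(C\eta)$, where $\eta$ is arbitrarily small. For $d\asymp p$, stability in the sense of Theorem 11 therefore costs more measurements than exact recovery, by a factor of order $\log\log\log p$.
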